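# The Long-Horizon Minimax Regret of Online Colonel Blotto Games—When Battlefields Cost Only a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Colonel Blotto (CB) game of Vu, Loiseau, Silva and Tran-Thanh, a learner repeatedly divides $k$ troops among $n$ battlefields whose hidden, changing values sum to one. Their algorithm has expected regret $\tilde O(\sqrt{n^3kT})$ over $T$ stages. We show that for all $n\ge2$, $k\ge1$ and $T\ge n^3k^5$, the minimax regret against non-oblivious adversaries is $\Theta(\sqrt{kT\ln n})$, with universal constants. The upper bound holds at every horizon and is attained in polynomial time, without side-observations. The logarithm in the lower bound has two separate sources, and one of them is unavailable to i.i.d. adversaries: over the same horizons, their minimax regret is $\Theta(\sqrt{kT\ln(1+\min\{n,k\})})$. When $k\ge128n$ and $T$ is large enough, we also determine the minimax regret, up to constants, for every fixed vector of battlefield values.

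## 1 Introduction

The CB game models the division of a limited resource among simultaneous contests, such as auctions for radio carriers or advertising campaigns. Vu et al. (2020) introduced a sequential version in which the learner sees, on each battlefield, only her loss and whether she won, tied or lost. They cast it as a path planning problem with side-observations. Their algorithm, Exp3-OE, has expected regret $\tilde O(\sqrt{n^3kT})$. They gave no lower bound.

The other guarantees that we know for this game are also polynomial in $n$. Kontogiannis et al. (2025) obtain $\tilde O(\sqrt{n^3kT})$ with high probability and a faster implementation. Maiti et al. (2025) obtain the same order, also with high probability, from the total loss alone. The OSMD algorithm (Audibert, Bubeck and Lugosi 2014), run with one coordinate per battlefield and troop count, gives $O(n\sqrt{kT})$. Inserting the normalization of the values into the analysis of its entropic version gives $O(\sqrt{nkT\ln(k+1)})$. General semi-bandit lower bounds do not apply, since the CB game has one particular action set, monotone losses and side-observations.

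Our **first contribution** is a polynomial-time algorithm, FTRL-TM, with expected regret $O(\sqrt{kT\ln n})$ for all $n\ge2$, $k$ and $T$. Its regularizer treats separately how many troops a battlefield receives on average and how this average is spread over troop counts.

Our **second contribution** is a set of lower bounds that match up to universal constants. Together with our upper bounds, they give the following table.

| Adversary | Minimax regret | Conditions |
|---|---|---|
| Non-oblivious (the model of Vu et al.) | $\Theta\big(\sqrt{kT\ln n}\big)$ | $T\ge n^3k^5$ |
| I.i.d. | $\Theta\big(\sqrt{kT\ln(1+\min\{n,k\})}\big)$ | $T\ge n^3k^5$ |
| Fixed values $\beta_1\ge\dots\ge\beta_n>0$ | $\Theta\big(\sqrt{kT\sum_i\beta_i^2\ln(1+i)}\big)$ | $k\ge128n$, $T\ge n^2k^5(\beta_1/\beta_n)^4$ |

We build on several known ideas. Square-root regularizers appear in Audibert et al. (2014), hybrid ones in Bubeck, Cohen and Li (2018), scale-dependent weights in Bubeck et al. (2017), and dilated regularizers in Hoda et al. (2010). Hiding a slightly better action is the method of Auer et al. (2002), and hiding it among equally profitable thresholds is that of Kleinberg and Leighton (2003). Seldin and Lugosi (2016) gain a logarithm by splitting the game into independent subproblems. For $k=1$, the CB game is close to the sparse bandit problem of Kwon and Perchet (2016); see Section 4.2.

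Throughout, $[m]=\{1,\dots,m\}$, $\mathbb N$ contains $0$, $\mathbb I$ denotes an indicator, and $0\ln0=0$. The Bregman divergence of $\Psi$ is $D_\Psi(y,x)=\Psi(y)-\Psi(x)-\langle\nabla\Psi(x),y-x\rangle$.

## 2 Online Colonel Blotto Game Formulation

**The CB game.** Fix $n\ge2$ and $k\ge1$, and let $S=\{z\in\mathbb N^n:\sum_iz(i)=k\}$. At stage $t\in[T]$, the adversary chooses positive values $b_t(1),\dots,b_t(n)$ that sum to one, and an allocation $a_t\in\mathbb N^n$. The learner simultaneously chooses $z_t\in S$. Placing $j$ troops on battlefield $i$ costs

$$\ell_t(i,j)=b_t(i)\Big(\mathbb I\{j<a_t(i)\}+\tfrac12\mathbb I\{j=a_t(i)\}\Big).$$

The loss of $z$ is $L_t(z)=\sum_i\ell_t(i,z(i))$, and its *gain* is $1-L_t(z)$. For each $i$, the learner observes $\ell_t(i,z_t(i))$ and the outcome (win, tie or loss). Her expected regret is

$$R_T=\max_{z\in S}\ \mathbb E\sum_{t=1}^T\big(L_t(z_t)-L_t(z)\big).$$

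This is the quantity bounded in the analysis of Exp3-OE.

**Adversaries.** A *non-oblivious* adversary chooses $(b_t,a_t)$ as a function of $z_1,\dots,z_{t-1}$. We allow it to randomize, which adds no power because its best seed can be fixed. An *i.i.d.* adversary draws the pairs $(b_t,a_t)$ independently from one unknown distribution. The *minimax regret* against a class of adversaries is the infimum over learners of the supremum of $R_T$ over that class.

**Marginals.** Identify $z\in S$ with the array $(\mathbb I\{z(i)=j\})_{i\in[n],\,0\le j\le k}$, and let $\mathcal X$ be the convex hull of these arrays. Every $x\in\mathcal X$ satisfies

$$\sum_jx(i,j)=1\ \text{ for all } i,\qquad\sum_{i,j}j\,x(i,j)=k.\tag{1}$$

## 3 FTRL-TM - An Efficient Algorithm for the CB Game

Let $H=\ln(n+1)$. Define the *troop mass* (TM) of battlefield $i$ by

$$M_i(x)=\sum_{j=1}^k\Big(j+\frac kn\Big)x(i,j),$$

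and define the regularizer

$$\Psi(x)=\sum_{i=1}^n\Big[x(i,0)\ln x(i,0)+M_i(x)\ln\frac{M_i(x)}{2k}-2\sqrt H\sum_{j=1}^k\sqrt{M_i(x)\,x(i,j)}\Big].\tag{2}$$

Every term is convex, because $M_i$ is linear and the geometric mean is concave.

> **Algorithm 1: FTRL-TM.** Input: $\eta>0$. For $t=1,\dots,T$:
> 1. Let $x_t$ minimize $F_t(x)=\Psi(x)/\eta+\sum_{s<t}\langle\hat\ell_s,x\rangle$ over $\mathcal X$.
> 2. Play a random $z_t\in S$ with $\mathbb P(z_t(i)=j)=x_t(i,j)$ for all $i,j$.
> 3. Set $\hat\ell_t(i,j)=\ell_t(i,j)\,\mathbb I\{z_t(i)=j\}/x_t(i,j)$.

The second term of (2) limits how fast troops move between battlefields. The third limits how fast probability moves between troop counts on one battlefield. Each costs one logarithm, and in this combination the two logarithms add instead of multiplying.

### 3.1 Running Time Efficiency of the FTRL-TM Algorithm

Vu et al. identify $S$ with the source-to-destination paths of a directed acyclic graph with $O(nk^2)$ edges. Thus $\mathcal X$ is a linear image of the polytope of unit flows on this graph. Step 1 is a convex program over that polytope. Step 2 is a walk from the source that chooses each outgoing edge with probability proportional to its flow.

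Appendix B shows that solving step 1 to inverse-polynomial accuracy, with a small correction in step 3, adds at most $1$ to the regret bound. With the ellipsoid method, each stage then takes time polynomial in $n$, $k$ and $\ln T$.

### 3.2 Performance of the FTRL-TM Algorithm

**Theorem 3.1.** *Against every non-oblivious adversary, FTRL-TM satisfies*

$$R_T\le\frac{7k\ln(n+1)}\eta+3\eta\sum_{t=1}^T\mathbb E\|b_t\|_2^2 .$$

*In particular, $\eta=\sqrt{7k\ln(n+1)/(3T)}$ gives $R_T\le10\sqrt{kT\ln(n+1)}$.*

The proof, in Appendix B, uses only that $0\le\ell_t(i,j)\le b_t(i)$. For arbitrary losses in $[0,1]$ on each battlefield, the first inequality therefore gives $O(\sqrt{nkT\ln n})$, compared with $O(n\sqrt{kT})$ for OSMD.

When the values are predictable, a simpler regularizer gives finer bounds.

**Theorem 3.2.** *(i) If $b_t$ is the same unknown vector at every stage, with sorted entries $\beta_1\ge\dots\ge\beta_n$, the learner can guarantee*

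$$R_T\le1+9\sqrt{kT\textstyle\sum_i\beta_i^2\ln(1+\min\{i,k\})}.$$

*(ii) Against i.i.d. adversaries, she can guarantee*

$$R_T\le16\sqrt{kT\ln(1+\min\{n,k\})}+8n\ln(nT)+2.$$

The proof is in Appendix C.

## 4 Lower Bounds for the CB Game

All the bounds in this section hold even if the learner is also told $b_t$ at the end of each stage.

### 4.1 Hiding Advantages at Many Scales

**Theorem 4.1.** *There is a universal constant $c>0$ such that the following hold for every learner.*

*(i) If $T\ge n^3k^5$, some i.i.d. adversary forces $R_T\ge c\sqrt{kT\ln(1+\min\{n,k\})}$.*

*(ii) Let $\beta_1\ge\dots\ge\beta_n>0$ sum to one. If $k\ge128n$ and $T\ge n^2k^5(\beta_1/\beta_n)^4$, some i.i.d. adversary with $b_t=\beta$ at every stage forces $R_T\ge c\sqrt{kT\sum_i\beta_i^2\ln(1+i)}$.*

The proof is in Appendix D. The adversary makes the expected gain a staircase with the same slope on every battlefield, so that many allocations are equally good. It then secretly raises at most one step on each battlefield. Step $s$ is chosen with probability proportional to $s^{-2}$ and raised by an amount proportional to $s$. The resulting harmonic sum is the source of the logarithm. Ties are very informative, so the staircase makes every troop count at which a tie can occur strictly suboptimal.

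### 4.2 Hiding Advantages Among Many Battlefields

When $n$ is much larger than $k$, Theorem 4.1 gives only a factor $\sqrt{\ln(1+k)}$. By Theorem 3.2(ii), i.i.d. adversaries cannot force more over long horizons. A non-oblivious adversary can.

**Theorem 4.2.** *If $n\ge1024k$ and $T\ge n^3$, then for every learner some non-oblivious adversary forces $R_T\ge\frac1{7000}\sqrt{kT\ln(n/k)}$.*

The proof is in Appendix E. The adversary defends $k$ secret battlefields slightly less often than the others. It suspends this weakness on a battlefield as soon as the learner has gathered a constant amount of evidence about it. After each phase, it shrinks the set of valuable battlefields in a way that makes the learner's posterior exactly uniform again. This can be repeated $\Theta(\ln(n/k))$ times with the same comparator.

For $k=1$, the construction is an $n$-armed bandit in which at most one arm has a nonzero gain at each stage. For sparse gains, Bubeck et al. (2018) prove an upper bound whose leading term is of order $\sqrt{T\ln n}$ in this case. Theorem 4.2 shows that this logarithm is necessary against non-oblivious adversaries.

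### 4.3 The Minimax Regret and the Role of Side-Observations

**Corollary 4.3.** *The three rows of the table in Section 1 hold under their stated conditions.*

*Proof.* The last two rows follow from Theorems 3.2 and 4.1, since $n\ln(nT)=O(\sqrt T)$ when $T\ge n^3$. The upper bound in the first row is Theorem 3.1. If $n<1024k$, then $\ln n\le11\ln(1+\min\{n,k\})$, and Theorem 4.1(i) gives the lower bound. Otherwise $\ln n\le2\max\{\ln k,\ln(n/k)\}$, and we use the better of Theorems 4.1(i) and 4.2. ∎

FTRL-TM ignores side-observations. For $T\ge n^3k^5$, they can therefore improve the minimax regret by at most a constant factor.

The lower bound also limits how Exp3-OE can be used in this game. The full observation graph of the CB game has independence number at most $2n$: of two troop counts that are both below $a_t(i)$, or both at least $a_t(i)$, one reveals the other. If the learner received this graph after each stage, as in the general model of Vu et al., their bound for $n=2$ would be $\sqrt T$ times a polylogarithm of $kT$. At $T=8k^5$ and for large $k$, this is below the bound of Theorem 4.1(i). So Exp3-OE cannot be run on the full graph, which depends on the unseen $a_t$. Their published CB bound needs only the known subgraph joining edges that encode the same placement, and is unaffected.

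## 5 Conclusion

For $T\ge n^3k^5$, the factor $n^{3/2}$ in the guarantee of Exp3-OE for the CB game can be replaced by $\sqrt{\ln n}$ and by nothing of smaller order. The factor $\sqrt{kT}$ cannot be improved. We have not optimized the horizon thresholds, and we do not claim tightness below them. For oblivious adversaries that are not i.i.d., the minimax regret lies between the first two rows of the table. These agree when $k\ge n^{\Omega(1)}$, and we leave the remaining case open.

# Appendix

## A A Lemma on Regularized Leaders

We use the standard analysis of follow-the-regularized-leader in the following form.

**Lemma A.1.** *Run Algorithm 1 with any continuous convex $\Psi$ that is differentiable at arrays with positive entries, and suppose that every minimizer $x_t$ has positive entries. Suppose there are numbers $c_x(i,j)>0$ such that, for all positive $x\in\mathcal X$, all $y\in\mathcal X$ and all $z\in S$,*

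$$D_\Psi(y,x)\ge\sum_{i=1}^n\frac1{c_x(i,z(i))}\left(1-\sqrt{\frac{y(i,z(i))}{x(i,z(i))}}\right)^2.\tag{3}$$

*Put $Q_i(x)=\sum_jx(i,j)c_x(i,j)$ and $\Delta=\max_{\mathcal X}\Psi-\min_{\mathcal X}\Psi$. Then*

$$R_T\le\frac\Delta\eta+\eta\sum_t\mathbb E\sum_ib_t(i)^2Q_i(x_t).$$

*Proof.* Fix $t$. Let $\lambda_i$, $r_i$ and $c_i$ be the values of $x_t\hat\ell_t$, $\sqrt{x_{t+1}/x_t}$ and $c_{x_t}$ at the coordinate $(i,z_t(i))$. We have $\lambda_i\ge0$ and $1-r_i^2\le2(1-r_i)$. The AM–GM inequality and (3) give

$$\langle\hat\ell_t,x_t-x_{t+1}\rangle\le\sum_i2\lambda_i(1-r_i)\le\eta\sum_i\lambda_i^2c_i+\frac{D_\Psi(x_{t+1},x_t)}\eta .$$

First-order optimality of $x_t$ gives $F_t(x_{t+1})\ge F_t(x_t)+D_\Psi(x_{t+1},x_t)/\eta$. Hence

$$\langle\hat\ell_t,x_t\rangle\le F_{t+1}(x_{t+1})-F_t(x_t)+\eta\sum_i\lambda_i^2c_i.$$

Sum over $t$ and use $F_{T+1}(x_{T+1})\le F_{T+1}(u)$. For every $u\in\mathcal X$, this gives

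$$\sum_t\langle\hat\ell_t,x_t-u\rangle\le\frac\Delta\eta+\eta\sum_{t,i,j}x_t(i,j)^2\,\hat\ell_t(i,j)^2\,c_{x_t}(i,j).\tag{4}$$

Given the past and $(b_t,a_t)$, the estimate $\hat\ell_t(i,j)$ has mean $\ell_t(i,j)$ and second moment at most $b_t(i)^2/x_t(i,j)$. The loss $L_t(z_t)$ has conditional mean $\langle\ell_t,x_t\rangle$. Taking expectations in (4) proves the lemma. ∎

## B Proof of Theorem 3.1

We have $\sum_{j=1}^k(j+k/n)^{-1}\le\int_0^k(u+k/n)^{-1}du=H$. The Cauchy–Schwarz inequality and (1) give, for $x\in\mathcal X$,

$$\sum_{j\ge1}\sqrt{x(i,j)}\le\sqrt{HM_i(x)},\qquad\sum_iM_i(x)\le2k.\tag{5}$$

**Positivity.** Since $n\ge2$, some $\bar x\in\mathcal X$ has only positive entries. Let $x\in\mathcal X$ have a zero entry on battlefield $i$, and consider one-sided derivatives at $x$ towards $\bar x$. By convexity, no term of (2) has derivative $+\infty$. The first term has derivative $-\infty$ if $x(i,0)=0$. The second does if $M_i(x)=0$. The third does if $M_i(x)>0$ and $x(i,j)=0$ for some $j\ge1$. Thus $x$ does not minimize $F_t$.

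**Range.** The three parts of (2) are nonpositive on $\mathcal X$. We bound their absolute values, summed over $i$.

- The first is at most $\sum_i(1-x(i,0))\le k$, since $u\ln(1/u)\le1-u$.
- The second is at most $2kH$, since the numbers $M_i(x)/(2k)$ extend to a probability vector on $n+1$ points.
- The third is at most $2H\sum_iM_i(x)\le4kH$, by (5).

As $H>1$, we get $\Delta\le7kH$.

**Curvature.** The Bregman divergence of $u\ln u$ at $(u',u)$ is

$$u'\ln(u'/u)-u'+u\ \ge\ u\big(1-\sqrt{u'/u}\big)^2,$$

where we used $\ln r\ge1-1/r$ with $r=\sqrt{u'/u}$. The divergence of $-2\sqrt{uv}$ at $((u',v'),(u,v))$ equals

$$\sqrt{uv}\,\big(\sqrt{u'/u}-\sqrt{v'/v}\big)^2 .$$

The divergence $D_\Psi$ is a sum of nonnegative terms of these two kinds. Fix $(i,j)$, and write $M=M_i(x)$, $q=\sqrt{M_i(y)/M}$ and $r=\sqrt{y(i,j)/x(i,j)}$.

If $j=0$, battlefield $i$ contributes at least $x(i,0)(1-r)^2$. If $j\ge1$, it contributes at least

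$$M(1-q)^2+\sqrt{HMx(i,j)}\,(q-r)^2\ \ge\ (1-r)^2\left(\frac1M+\frac1{\sqrt{HMx(i,j)}}\right)^{-1},$$

by Cauchy–Schwarz. So (3) holds with

$$c_x(i,0)=\frac1{x(i,0)},\qquad c_x(i,j)=\frac1M+\frac1{\sqrt{HMx(i,j)}}\quad(j\ge1).$$

Using $M\ge\sum_{j\ge1}x(i,j)$ and (5),

$$Q_i(x)=1+\frac{\sum_{j\ge1}x(i,j)}M+\frac{\sum_{j\ge1}\sqrt{x(i,j)}}{\sqrt{HM}}\le3 .$$

Lemma A.1 gives the first claim. The second follows from $\|b_t\|_2\le1$ and $2\sqrt{21}<10$. ∎

**Inexact minimization.** Suppose that we compute $\tilde x_t\in\mathcal X$ with $F_t(\tilde x_t)\le F_t(x_t)+\zeta$. Then $D_\Psi(\tilde x_t,x_t)\le\eta\zeta$. By (3) and $Q_i\le3$, every coordinate satisfies $(\sqrt{\tilde x_t}-\sqrt{x_t})^2\le3\eta\zeta$. Hence $|\tilde x_t-x_t|\le\gamma:=2\sqrt{3\eta\zeta}$ in every coordinate.

Sample from $\tilde x_t$, and use the denominator $\tilde x_t(i,j)+\gamma$ in step 3, as in the implicit exploration of Kocák et al. (2014). Inequality (4) still holds. The new denominator is at least both $x_t(i,j)$ and $\tilde x_t(i,j)$. So the second-moment bound is unchanged, and the conditional mean of $\hat\ell_t$ is at most $\ell_t$.

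Finally, $\tilde x_t-\tilde x_tx_t/(\tilde x_t+\gamma)\le2\gamma$ in every coordinate. Thus $\mathbb EL_t(z_t)\le\mathbb E\langle\hat\ell_t,x_t\rangle+2\gamma(k+1)$. Choosing $\zeta$ so that $\gamma=1/(2(k+1)T)$ adds at most $1$ to the bound.

## C Proof of Theorem 3.2

Suppose first that the learner knows numbers $\sigma_i>0$ with $\mathbb E[b_t(i)^2\mid\text{past}]\le\sigma_i^2$ for all $t$ and $i$. Relabel the battlefields so that $\sigma_1\ge\dots\ge\sigma_n$, and put

$$\Lambda=\sum_i\sigma_i^2\ln(1+\min\{i,k\}).$$

Let $\kappa_i=k/(i(i+1))$, so that $\sum_i\kappa_i\le k$. The sum $\sum_{j=1}^k(j+\kappa_i)^{-1}$ is at most $\ln(1+i+i^2)\le2\ln(1+i)$. It is also at most $\sum_{j\le k}1/j\le2\ln(1+k)$. By Cauchy–Schwarz and (1), every $x\in\mathcal X$ satisfies

$$\sum_i\sum_{j\ge1}\sigma_i\sqrt{x(i,j)}\le\Big(\sum_i\sum_{j\ge1}(j+\kappa_i)x(i,j)\Big)^{1/2}\sqrt{2\Lambda}\le2\sqrt{k\Lambda}.\tag{6}$$

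Run Algorithm 1 with $\eta=1/\sqrt T$ and the regularizer

$$\sqrt{\Lambda/k}\,\sum_ix(i,0)\ln x(i,0)-2\sum_i\sum_{j\ge1}\sigma_i\sqrt{x(i,j)} .$$

The iterates are positive, as in Appendix B. The divergence formulas given there, with $v=v'=1$, show that (3) holds with

$$c_x(i,0)=\frac{\sqrt{k/\Lambda}}{x(i,0)},\qquad c_x(i,j)=\frac1{\sigma_i\sqrt{x(i,j)}}\quad(j\ge1).$$

By (6), $\Delta\le5\sqrt{k\Lambda}$. By (6) and $\sum_i\sigma_i^2\le2\Lambda$, we have $\sum_i\sigma_i^2Q_i(x)\le4\sqrt{k\Lambda}$. Lemma A.1 gives regret at most $9\sqrt{kT\Lambda}$ over any number of stages up to $T$.

To obtain $\sigma$, note that playing $(k,0,\dots,0)$ reveals $b_t$. The learner ties or loses every battlefield $i\ge2$ and so learns its value, and the values sum to one.

*(i)* Spend one stage learning the values, and take $\sigma$ equal to them.

*(ii)* Observe $b_t$ for $T_0=\lceil8n\ln(nT)\rceil$ stages; if $T_0\ge T$, the claim is trivial. Let $\hat\mu_i$ be the empirical mean of $b_t(i)$ and $\mu_i$ its expectation. Take $\sigma_i^2=2\hat\mu_i+1/n$, so that $\Lambda\le3\ln(1+\min\{n,k\})$.

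Since $\mathbb Eb_t(i)^2\le\mu_i$, the requirement on $\sigma_i$ can fail only if $\mu_i>1/n$ and $\hat\mu_i<\mu_i/2$. By the Chernoff bound, this happens for some $i$ with probability at most $ne^{-T_0/(8n)}\le1/T$. Therefore

$$R_T\le T_0+1+9\sqrt{3kT\ln(1+\min\{n,k\})}.\qquad∎$$

## D Proof of Theorem 4.1

In this appendix and the next, the learner is told $b_t$ after each stage. We also allow zero values, and the adversary leaves battlefields of value zero empty. To restore positivity, replace $b_t(i)$ by $(1-\xi)b_t(i)+\xi/n$. The feedback of the modified game can be simulated from $b_t$ and the outcomes, and the regret changes by at most $2\xi T$. For small $\xi$, the slack in our constants absorbs this change.

**Lemma D.1.** *Let $2\le N\le n$, $k\ge128N$, $\beta_1\ge\dots\ge\beta_N>0$ and $p\in(0,1]$. Let $b$ be a random value vector supported on $[N]$, in which each $b(i)$ equals $\beta_i$ with probability $p$ and $0$ otherwise. Put $\sigma_i^2=p\beta_i^2$. If $T\ge N^2k^5(\beta_1/\beta_N)^4/p$, then for every learner some i.i.d. adversary with values distributed as $b$ forces*

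$$R_T\ge\frac1{5000}\sqrt{kT\textstyle\sum_{i\le N}\sigma_i^2\ln(1+i)} .$$

*Proof.* **Step 1: the staircase.** Let $m=\lfloor(k-N)/3\rfloor$, so that $m\ge40N$ and $k/4\le m\le k/3$. Choose $o_1\in\{1,2,3\}$ and $o_2=\dots=o_N=1$ with $\sum_io_i+3m=k$. Write the learner's allocation to battlefield $i\le N$ as $o_i+y_i$. Then $y_i\ge-3$ and $\sum_iy_i\le3m$. Call $y_i$ *regular* if it is a nonnegative multiple of $3$.

Put

$$\rho_i=\frac{\beta_N}{4k\beta_i},\qquad g=p\beta_i\rho_i=\frac{p\beta_N}{4k}.$$

When $b_t(i)>0$, the adversary places $o_i-1+3A$ troops on battlefield $i$, where $A$ is a fresh independent variable. Under the *base law*, $A$ equals $0$ with probability $1/2$ and each of $1,\dots,k$ with probability $\rho_i$. It equals $k+1$ with the remaining probability, which is at least $1/4$.

Under the base law, the expected share of the battlefield's value that the learner gains is

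- $\frac12+s\rho_i$ if $y_i\in\{3s,3s+1\}$ with $s\ge0$;
- $\frac12+(s+\frac12)\rho_i$ if $y_i=3s+2$ with $s\ge0$;
- at most $\frac14$ if $y_i<0$.

Her expected gain on $i$ is therefore $p\beta_i/2+gy_i/3$ when $y_i$ is regular. Otherwise it is at least $g/6$ below this expression.

**Step 2: the prior.** For $i<N$, let $I_i$ be the set of integers in $[m/(5i),\,m/2]$, and let $h_i=\sum_{s\in I_i}1/s$. Since $m/(5i)\ge8$, the least element of $I_i$ lies between $8$ and $\frac98\cdot\frac m{5i}$. Comparison with an integral gives

$$\ln(1+i)\le\ln\frac{20i}9\le h_i\le\frac18+\ln\frac{5i}2\le N.$$

Define

$$V=\sum_{i<N}\sigma_i^2h_i,\qquad w_{is}=\frac{\sigma_i^2}{sV},\qquad W=\frac m{30},\qquad\varepsilon=\frac14\sqrt{\frac V{kT}} .$$

Sums over $(i,s)$ range over $i<N$ and $s\in I_i$, so $\sum w_{is}=1$.

Draw $\theta_1,\dots,\theta_{N-1}$ independently, with $\mathbb P(\theta_i=s)=Ww_{is}/s$ for $s\in I_i$, and $\theta_i=0$ otherwise. Set $\theta_N=0$. We have $V\ge i\sigma_i^2\ln2$ and $\sum_{s\in I_i}s^{-2}\le10i/m$. Hence

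$$\mathbb P(\theta_i\ne0)\le\frac{10W}{m\ln2}\le\frac12,\qquad\mathbb E\sum_i\theta_i=W.\tag{7}$$

If $\theta_i=0$, battlefield $i$ uses the base law. If $\theta_i=s>0$, we move probability $\delta_{is}=\varepsilon s/(p\beta_i)$ from $A=s+1$ to $A=s$. Since $V\le N^2p\beta_1^2$, the condition on $T$ gives

$$\varepsilon k\le\frac{p\beta_N^2}{4k^2\beta_1}=4g\rho_1\le\frac g{12}.\tag{8}$$

Thus $\delta_{is}\le\rho_i/12$, and each $\theta$ defines a valid i.i.d. adversary. The change raises the expected gain by $\varepsilon s$ at $y_i=3s$. It leaves the other regular points unchanged, and adds at most $g/12$ at irregular points.

**Step 3: the regret.** Let $C_{is}$ count the stages with $y_i=3s$. Let $U$ count the pairs $(t,i)$, with $i\le N$, at which $y_i$ is irregular. Put $G=\sum_{i\le N}p\beta_i/2+gm$. From now on, expectations include the draw of $\theta$. The learner's total expected gain is at most

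$$TG+\varepsilon W\sum w_{is}\,\mathbb E[C_{is}\mid\theta_i=s]-\frac g{12}\mathbb EU.$$

If $\sum_i\theta_i\le m$, we compare her with the allocation that has $y_i=3\theta_i$ for $i<N$ and puts the remaining troops on battlefield $N$. Its expected gain is $G+\varepsilon\sum_i\theta_i$ per stage. Otherwise, we compare her with the allocation $y_N=3m$ and $y_i=0$ for $i<N$, which gains $G$.

Given $\theta_i=s\le m/2$, the first case has probability at least $1-W/(m/2)=14/15$, by (7) and Markov's inequality. So the average $\bar R$ of $R_T$ over $\theta$ satisfies

$$\bar R\ge\varepsilon WT\left(\frac{14}{15}-\sum w_{is}\frac{\mathbb E[C_{is}\mid\theta_i=s]}T\right)+\frac g{12}\mathbb EU.\tag{9}$$

**Case 1: $\mathbb EU>2\rho_1T$.** By (8), the last term of (9) is at least $\varepsilon kT/24\ge\varepsilon WT$. The bracket is at least $-1/15$. Hence $\bar R\ge\varepsilon WT/5$.

**Case 2: $\mathbb EU\le2\rho_1T$.** Consider the joint law of $(\theta_{i'})_{i'\ne i}$ and the learner's history. Let $P_{i0}$ and $P_{is}$ be this law given $\theta_i=0$ and given $\theta_i=s$, and let $K_{is}=\mathrm{KL}(P_{i0}\|P_{is})$.

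The two laws of the feedback in one stage differ only if $b_t(i)>0$ and $3s-1\le y_i\le3s+2$. We bound their divergence by $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$.

- At $y_i=3s$ no tie is possible. A win has probability at least $1/2$ and a loss at least $1/4$. The divergence is at most $6\delta_{is}^2$.
- At the other three points, the divergence is at most that between the two laws of $A$. This is at most $\delta_{is}^2/(\rho_i+\delta_{is})+\delta_{is}^2/(\rho_i-\delta_{is})\le3\delta_{is}^2/\rho_1$.

Let $U_{is}$ count the stages with $y_i\in\{3s-1,3s+1,3s+2\}$. The chain rule and $\mathbb P(\theta_i=0)\ge1/2$ give

$$K_{is}\le p\delta_{is}^2\,\mathbb E\Big[6C_{is}+\frac{3U_{is}}{\rho_1}\,\Big|\,\theta_i=0\Big]\le\frac{\varepsilon^2s^2}{\sigma_i^2}\,\mathbb E\Big[12C_{is}+\frac{6U_{is}}{\rho_1}\Big].$$

The troop budget gives $\sum sC_{is}\le kT/3$. Each irregular play is counted for at most two values of $s$, both at most $m/2$, so $\sum sU_{is}\le kU/3$. Therefore

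$$\sum w_{is}K_{is}\le\frac{\varepsilon^2}V\Big(4kT+\frac{2k\,\mathbb EU}{\rho_1}\Big)\le\frac12 .$$

Moreover, $\sum_sC_{is}\le T$ for each $i$, and $w_{is}\le\sigma_i^2/(8V)$. Pinsker's and Jensen's inequalities now give

$$\sum w_{is}\frac{\mathbb E[C_{is}\mid\theta_i=s]}T\le\sum w_{is}\left(\frac{\mathbb E[C_{is}\mid\theta_i=0]}T+\sqrt{\frac{K_{is}}2}\right)\le\frac1{8\ln2}+\frac12\le\frac7{10}.$$

By (9), we again have $\bar R\ge\varepsilon WT/5$.

**Step 4: conclusion.** In both cases $\bar R\ge\sqrt{kTV}/2400$. Since $\sigma_N^2\ln(1+N)\le2\sigma_{N-1}^2\ln N$, we have $V\ge\frac13\sum_{i\le N}\sigma_i^2\ln(1+i)$. Some $\theta$ attains at least the average, and $2400\sqrt3<5000$. ∎

*Proof of Theorem 4.1.* Part (ii) is Lemma D.1 with $N=n$ and $p=1$.

For part (i) with $k\ge256$, let $N=\min\{n,\lfloor k/128\rfloor\}$, and put the whole value on a uniformly random battlefield in $[N]$. Then $\beta_i=1$ and $p=1/N$, so Lemma D.1 applies when $T\ge n^3k^5$. Pairing $i$ with $N+1-i$ gives $\frac1N\sum_{i\le N}\ln(1+i)\ge\frac12\ln(1+N)$. The claim follows from $\ln(1+\min\{n,k\})\le\ln(1+256N)\le7\ln(1+N)$.

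For $k<256$, it suffices to force regret of order $\sqrt T$. Let $\epsilon=1/(8\sqrt T)$. The adversary puts the whole value and $k$ troops on battlefield $1$ with probability $\frac12\pm\epsilon$, and on battlefield $2$ otherwise. The best allocation puts all troops on the likelier battlefield. Every other allocation is worse by at least $\epsilon$ in expectation.

The divergence between the histories under the two signs is at most $32\epsilon^2T=1/2$. By Pinsker's inequality, at each stage the two probabilities of missing the best allocation sum to at least $1/2$. Under one of the signs, $R_T\ge\epsilon T/4=\sqrt T/32$. ∎

## E Proof of Theorem 4.2

**Step 1: phases.** Let

$$J=1+\Big\lfloor\log_{16}\frac n{1024k}\Big\rfloor,\qquad T'=\lfloor T/J\rfloor,\qquad D_r=1024\cdot16^{J-r}\quad(r\in[J]).$$

Then $kD_1\le n$. Since $n/k<2^{14J}$, we have $J\ge\frac1{10}\ln(n/k)$. Since $J\le n$, we have $T'\ge n^2$, and also $T'\ge T/(2J)$.

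Form $k$ disjoint groups of $D_1$ battlefields. In each group $g$, draw a *secret* battlefield $\theta_g$ uniformly and independently. The comparator places one troop on each secret battlefield.

The game has $J$ phases of $T'$ stages. In any remaining stages, the adversary puts the whole value and $k+1$ troops on one battlefield, which creates no regret.

At the start of phase $r$, each group has an announced set $B_g$ of $D=D_r$ *live* battlefields. We maintain the following invariant.

> Given the learner's information at the start of the phase, $\theta$ is uniform on $B_1\times\dots\times B_k$.

It holds for $r=1$, with every battlefield in the groups live.

**Step 2: the adversary within a phase.** Put

$$\tau=\Big\lceil\frac{64T'}D\Big\rceil,\qquad\delta=\sqrt{\frac{kD}{64\tau}} .$$

From $T'\ge n^2\ge kD^2$ and $D\ge1024$, we get

$$\tau\le\frac{128T'}D\le\frac{T'}8,\qquad D\sqrt{\frac k{8192\,T'}}\le\delta\le\frac12.\tag{10}$$

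Each live battlefield $i$ starts the phase *unfrozen*, with a counter equal to $0$ and a score $Z_i=1$. Call a battlefield *occupied* if the learner places at least one troop on it. Each stage proceeds as follows.

1. One of the $kD$ live battlefields is drawn uniformly. It is called *active* and receives the whole value.
2. A coin is tossed. Heads has probability $(1+\delta)/2$ if the active battlefield is secret and unfrozen, and $1/2$ otherwise. The adversary places $1$ troop on the active battlefield on heads, and $k+1$ troops on tails.
3. After the learner's move, the counter of each occupied unfrozen live battlefield increases by one. If the active battlefield is occupied and unfrozen, its score is multiplied by $1+\delta$ on heads and by $1-\delta$ on tails.
4. A battlefield becomes *frozen* for the rest of the phase once its counter reaches $\tau$ or its score leaves $(1/2,2)$.

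The learner sees the coin exactly when she occupies the active battlefield, since with no troops there she loses either way. Counters, scores and frozen sets are therefore functions of her history. All scores stay in $[1/4,4]$.

**Step 3: restoring the invariant.** As a function of $\theta$, the probability of the learner's history in the phase is proportional to $\prod_gZ_{\theta_g}$. Indeed, the only factors that depend on $\theta$ come from coins seen on unfrozen battlefields. The posterior at the end of the phase is thus a product over the groups, with marginals

$$\pi_g(i)=\frac{Z_i}{\sum_{i'\in B_g}Z_{i'}}\le\frac{16}D\qquad(i\in B_g).\tag{11}$$

Suppose that $r<J$, and let $D'=D/16=D_{r+1}$. The vector $D'\pi_g$ lies in the polytope $\{v\in[0,1]^{B_g}:\sum_iv_i=D'\}$. The vertices of this polytope are the indicator vectors of the sets of size $D'$, a fact also used by Warmuth and Kuzmin (2008). Hence

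$$D'\pi_g=\sum_{B\subseteq B_g,\ |B|=D'}\lambda_B\,\mathbb I_B$$

for a probability vector $\lambda$, which we choose as a function of $\pi_g$ alone.

Independently for each group, the adversary draws the next live set among the sets $B\ni\theta_g$, with probabilities $\lambda_B/(D'\pi_g(\theta_g))$. These sum to one. Given the history, the joint probability of $\theta_g=i$ and the set $B$ is $\lambda_B\mathbb I\{i\in B\}/D'$. So once the new sets are announced, $\theta$ is uniform on their product, and the invariant holds again.

For each fixed $\theta$, these rules use only the adversary's own randomness and the learner's past actions. They define a non-oblivious adversary.

**Step 4: on average, at least half of the secret battlefields never freeze.** At most $k$ battlefields are occupied in each stage. Hence at most $kT'/\tau\le kD/64$ counters reach $\tau$ during the phase. By (11), the expected number of secret battlefields among these is at most $k/4$.

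Now condition on $\theta$, fix $g$, and follow $Y=1/Z_{\theta_g}$ through the phase. It can change only in the at most $\tau$ stages in which $\theta_g$ is occupied and unfrozen. In such a stage it changes with probability $1/(kD)$. It is then multiplied by $1/(1\pm\delta)$ with probability $(1\pm\delta)/2$. This factor has mean $1$ and second moment $1/(1-\delta^2)\le1+2\delta^2$.

Thus $Y$ is a martingale with mean one. If $C$ denotes the counter of $\theta_g$, then $Y^2\exp(-2\delta^2C/(kD))$ is a supermartingale. At the end of the phase,

$$\operatorname{Var}Y\le e^{2\delta^2\tau/(kD)}-1=e^{1/32}-1\le\frac1{16}.$$

If the score of $\theta_g$ leaves $(1/2,2)$, it stops changing, and the final value satisfies $|Y-1|\ge1/2$. By Chebyshev's inequality, this has probability at most $1/4$.

Adding the two causes of freezing, the expected number of secret battlefields that stay unfrozen throughout the phase is at least $k/2$.

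**Step 5: the regret.** On heads, $j$ troops on the active battlefield gain $\min\{j,2\}/2$. On tails they gain nothing. Given the past and $\theta$, an allocation $z$ therefore has expected gain

$$\frac1{4kD}\sum_{i\text{ live}}\min\{z(i),2\}\,\big(1+\delta\,\mathbb I\{i\text{ is secret and unfrozen}\}\big).$$

The comparator gains $1/(4D)$, plus $\delta/(4kD)$ for each unfrozen secret battlefield. The learner gains at most $1/(4D)$, plus $2\delta/(4kD)$ for each unfrozen secret battlefield that she occupies. She occupies each battlefield at most $\tau$ times while it is unfrozen. By Step 4 and (10), her expected regret in the phase is at least

$$\frac\delta{4kD}\Big(\frac{kT'}2-2k\tau\Big)\ge\frac{\delta T'}{16D}\ge\frac{\sqrt{kT'}}{1500}.$$

The comparator is the same in all phases. Summing over them, the regret averaged over $\theta$ is at least

$$\frac{J\sqrt{kT'}}{1500}\ge\frac{\sqrt{kTJ/2}}{1500}>\frac{\sqrt{kT\ln(n/k)}}{7000}.$$

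Some fixed $\theta$ attains at least this average. ∎
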